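# Optimal Learning Rate Schedules at Every Batch Size for a Power-Law Random Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon and Mori derived the optimal learning rate (LR) schedule for stochastic gradient descent (SGD) in a random feature model with power-law exponents $(a,b)$. They found that the excess loss after $T$ steps scales as $T^{-(a-1)/\max(a,b)}$. Their derivation uses a continuous-time approximation, keeps the batch size fixed as $T$ grows, and caps the LR at the stability threshold. We solve the exact discrete problem, up to subpolynomial factors, for every horizon, constant batch size and LR ceiling. With batch size $T^\beta$ and no ceiling, the optimal excess loss is $T^{-\zeta+o(1)}$, where

$$\zeta=(a-1)\min\Big\{\frac{1+\beta}{a},\ \frac{2+\beta}{a+b},\ \frac1b+\frac\beta2,\ \frac2b\Big\}.$$

This exceeds the exponent of every bounded schedule exactly when $\beta>\max(0,a/b-1)$, by a factor of up to two. An explicit schedule of nested cycles under a polynomial-decay envelope attains it. The matching lower bound also covers LRs chosen by feedback with full knowledge of the task. When $b>\max(a,2)$, plain one-pass SGD with a constant batch size also beats the sample exponent $(a-1)/b$, and we determine its optimal exponent.

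## 1 Introduction

Larger batches are a standard way to shorten a training run. Past a critical batch size the benefit stops, because the LR cannot be raised above a threshold set by the largest curvature. Theories of optimal schedules usually impose this threshold as a constraint. Under it, Bordelon and Mori [1] found that polynomial decay is optimal on easy tasks and that a plateau followed by a short decay is optimal on hard tasks.

The threshold, however, is a stability condition for a *constant* LR. A schedule can take a long step and then repair the damage with short ones. In SGD the long step also amplifies sampling noise. That noise raises the loss, which increases the noise of every later step. The question is how much a schedule can gain once this feedback is accounted for.

We answer it for the model of [1], with the following contributions.

- We find the **optimal scaling law** of the exact dynamics as a joint function of the horizon $T$, the batch size $m$ and the ceiling $\eta_{\max}$. Without a ceiling it has four phases.
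- We construct an **explicit schedule** that attains the optimal exponent. It uses no momentum, averaging or knowledge of individual eigenvalues.
- We prove a **matching lower bound** on the same problem instance, for all real-valued LRs that depend on the past. It shows that the ceiling imposed by the dynamics itself has order $m^b$.
- We determine the **best exponent at a fixed data budget** over all constant batch sizes.

### 1.1 Related Works

The closest work is Result 2 of [1] and its corollary, which we extend. Li et al. [2] obtained the same two phases from a functional scaling law with a stability constraint, and proved the corresponding rates for discrete SGD. Wen et al. [3] proved that polynomial decay has the optimal leading constant among bounded deterministic schedules in the easy phase. Joint LR and batch schedules are studied in [1, 4]. The fixed-ceiling rates are therefore known. The new part of our result is the regime in which the batch size and the steps both grow.

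Other ways to improve the hard-phase or large-batch rates change the algorithm. They include data reuse [5], momentum [6, 7] and, for noiseless labels, long memory [8]. We change only the LR sequence.

Acceleration by long steps goes back to Young's Chebyshev steps [9]. Stable orderings of these steps were found by Lebedev and Finogenov [10] and analyzed under perturbations by Agarwal, Goel and Zhang [11]. Placing long steps between copies of a shorter schedule is also the pattern of the silver schedule [12]. Our construction borrows these ideas. Recent work treats long steps with stochastic gradients on strongly convex problems [13] and their sample cost on worst-case quadratics [14]. Here the noise is proportional to the current loss, and we need its sharp dependence on the spectrum.

For exact gradients, Velikanov and Yarotsky [15] give tight rates under power-law conditions. In our notation the exponent is $2(a-1)/b$ for general spectra, and conjugate gradients reach $(2+b)(a-1)/b$ on a discrete power-law spectrum. Our lower bound shows that no polynomial batch size lets SGD reach the second exponent. Its proof discretizes the classical harmonic-measure argument for the growth of polynomials [16].

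## 2 Model and Test Loss Dynamics

### 2.1 Power-law random feature model

We use the model of [1]. The features $\psi_k$ are independent centered Gaussians with variances $\lambda_k$. The label is $y=\sum_{k\ge1}w_k^*\psi_k+\sigma_0z$, where $z$ is an independent standard Gaussian and $\sigma_0>0$. We assume

$$\lambda_k=k^{-b},\qquad \lambda_k(w_k^*)^2=k^{-a},\qquad a,b>1 .$$

The student sees $\boldsymbol\psi=(\psi_1,\dots,\psi_N)$, whose covariance is $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$. The effective label noise has variance $\sigma^2=\sigma_0^2+\sum_{k>N}k^{-a}$. Starting from $\mathbf w_0=0$, SGD uses $m$ fresh samples per step:

$$\mathbf w_{t+1}=\mathbf w_t-\frac{\eta_t}{m}\sum_{\mu=1}^m\boldsymbol\psi_{\mu,t}\,(\mathbf w_t\cdot\boldsymbol\psi_{\mu,t}-y_{\mu,t}),\qquad 0\le t<T .$$

A *schedule* is a deterministic sequence $(\eta_t)$. A *feedback rule* chooses each $\eta_t\in\mathbb R$ as a measurable function of the data before step $t$ and of independent randomness. It may depend on $T$, $\Lambda$ and $\mathbf w^*$.

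### 2.2 Test loss dynamics

Let $u_{t,k}=\sqrt{\lambda_k}\,(w_{t,k}-w_k^*)$ for $k\le N$. The test loss is $\hat L_t=\|\mathbf u_t\|^2+\sigma^2$, and its mean is $L_t=\mathbb E\hat L_t$.

**Theorem 1.** *For any feedback rule there are variables $q_t\sim\chi_m^2/m$, each independent of the past, such that given the past and $q_t$,*

$$\mathbf u_{t+1}\sim\mathcal N\Big((I-q_t\eta_t\Lambda)\mathbf u_t,\ \frac{q_t\eta_t^2}{m}\,\Lambda(\hat L_tI-\mathbf u_t\mathbf u_t^\top)\Lambda\Big).\tag{1}$$

*For a schedule, the mode errors $e_{t,k}=\mathbb Eu_{t,k}^2$ therefore satisfy*

$$e_{t+1,k}=(1-\eta_t\lambda_k)^2e_{t,k}+\frac{\eta_t^2\lambda_k^2}{m}(e_{t,k}+L_t).\tag{2}$$

Equation (2) is the known recurrence of [1, 17]. Equation (1) follows from Gaussian conditioning (Appendix A).

## 3 Optimal Control Beyond the Stability Threshold

### 3.1 The optimal scaling law

Fix a ceiling $\eta_{\max}\in[1,\infty]$ and define

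$$\bar\eta=\min\{\eta_{\max},\,m^b,\,T^2\},\qquad K=\min\Big\{(mT)^{\frac1a},\ (mT^2)^{\frac1{a+b}},\ \big(T\sqrt{\bar\eta}\big)^{\frac1b}\Big\},\qquad \ell=1+\log m .$$

The constants $c,C>0$ depend only on $a$, $b$ and $\sigma_0$ unless stated otherwise. They may change from line to line.

**Result 1 (Optimal LR at Every Batch Size).** *Let $T,m\ge1$.*

*(i) For every $\varepsilon>0$ there is a schedule with values in $[0,\bar\eta]$ such that, for every $N$,*

$$L_T-\sigma^2\le C_\varepsilon\,\bar\eta^{\,\varepsilon}\,K^{-(a-1)}.$$

*(ii) If $N\ge C\ell K$, every feedback rule with $\eta_t\le\eta_{\max}$ satisfies*

$$L_T-\sigma^2\ge c\,(\ell K)^{-(a-1)}.$$

Part (i) is proved in Appendix B and part (ii) in Appendix C.

For fixed $m$ the two bounds agree up to constants and give the law $T^{-(a-1)/\max(a,b)}$ of [1]. Substituting a growing batch size gives the following.

**Corollary 1 (Scaling Law Without a Ceiling).** *Let $m=\lceil T^\beta\rceil$ with $\beta\ge0$, let $\eta_{\max}=\infty$, and let $N\ge C\ell K$. Then*

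$$\inf_{\boldsymbol\eta\in\mathbb R^T}L_T-\sigma^2=T^{-\zeta(\beta)+o(1)},\qquad \zeta(\beta)=(a-1)\min\Big\{\frac{1+\beta}{a},\frac{2+\beta}{a+b},\frac1b+\frac\beta2,\frac2b\Big\}.$$

*The infimum over feedback rules has the same exponent.*

**Interpretation.** Learning the first $K$ modes takes an integrated LR of order $K^b$. A step of size $h>1$ must be paid for with about $\sqrt h$ shorter steps. Steps of size at most $h$ can thus average at most about $\min(h,\sqrt h)$.

Three effects limit the useful size of a step:

- Above $K^b$, it overshoots mode $K$.
- Above $mK^{b-a}$, the label noise it injects outweighs the signal it removes.
- Above $m^b$, it reaches more modes than the batch has samples, and the noise feeds on itself.

Let $h$ be the smallest of these limits and $\eta_{\max}$. Solving $K^b=T\min(h,\sqrt h)$ gives the formula for $K$. The proof of the lower bound follows this outline.

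### 3.2 An optimal schedule

Fix an integer $r\ge5$ and set

$$R=\frac{r^2}{3},\qquad \gamma_i=\cot^2\frac{i\pi}{r}\quad(1\le i<r),\qquad \vartheta=\frac{\log(r+2)}{\log R}.$$

Then $\frac12<\vartheta<1$, and $\vartheta\to\frac12$ as $r\to\infty$.

For each $h>0$ we define a finite list of LRs $W(h)$, called a *cycle*. If $h\le1$, it is the single step $h$. If $Rh>1$, write $W=W(h)$ and concatenate:

$$W(Rh)=\big(W,\ W,\ \gamma_1h,\ W,\ \gamma_2h,\ W,\ \dots,\ \gamma_{r-1}h,\ W,\ W\big).\tag{3}$$

This list has $r+2$ copies of $W$ and $r-1$ single steps. We will show that $W(h)$ acts much like one implicit gradient step of size $h$. We then arrange cycles under the polynomial-decay envelope of [1, 2].

**Result 2 (Polynomial Decay of Cycles).** *Let $n\ge\lceil a\rceil$ and $0<h\le c_rm^b$. Run $W(h_n),W(h_{n-1}),\dots,W(h_1)$ in this order, where $h_i=h\,(i/n)^{2b-1}$. This schedule has at most $C_rn(1+h^\vartheta)$ steps, all in $[0,h]$. Its final loss $L$ satisfies*

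$$L-\sigma^2\le C_r\Big[\underbrace{(nh)^{-\frac{a-1}{b}}}_{\text{Bias}}+\underbrace{\frac{(nh)^{1/b}}{nm}}_{\text{Variance}}\Big].$$

The variance is governed by $nm$, the number of cycles times the batch size. The short steps inside a cycle provide stability but contribute little to estimating the slow modes. This is the origin of the phase $K=(mT^2)^{1/(a+b)}$.

### 3.3 Comparison with benchmarks

The benchmark is the best schedule under a fixed ceiling. In that case $K\asymp\min\{(mT)^{1/a},T^{1/b}\}$, since $(mT^2)^{1/(a+b)}$ is a weighted geometric mean of these two terms. Define

$$\beta_0=\frac ab-1\quad(a\ge b),\qquad\qquad \beta_0=\frac{2(b-a)}{b(a+b-2)}\quad(a<b).$$

| Task | Batch exponent | Fixed ceiling | No ceiling |
|---|---|---|---|
| Easy $(a\ge b)$ | $0\le\beta\le\beta_0$ | $\frac{(a-1)(1+\beta)}{a}$ | $\frac{(a-1)(1+\beta)}{a}$ |
| Hard $(a<b)$ | $0\le\beta\le\beta_0$ | $\frac{a-1}{b}$ | $\frac{a-1}{b}+\frac{(a-1)\beta}{2}$ |
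| Either | $\beta_0\le\beta\le\frac{2a}{b}$ | $\frac{a-1}{b}$ | $\frac{(a-1)(2+\beta)}{a+b}$ |
| Either | $\beta\ge\frac{2a}{b}$ | $\frac{a-1}{b}$ | $\frac{2(a-1)}{b}$ |

*Table 1: Optimal exponents of the excess loss in $T$ for $m=T^\beta$.*

On hard tasks, every bounded schedule loses a power of $T$ as soon as $\beta>0$. This includes warmup-stable-decay. On easy tasks the same happens past the critical batch size $T^{a/b-1}$.

The lower bound also shows what long steps cannot do. The exponent of the minimax rate $(mT)^{-(a-1)/a}$ [18] is attainable only for $\beta\le a/b-1$, with or without a ceiling.

### 3.4 Optimizing the batch size at a fixed data budget

In the hard phase, [1, Result 3] finds the exponent $(a-1)/b$ in the data budget $B_{\rm tot}$, even when the batch size is scheduled. Without the ceiling, a constant batch size can do better.

**Corollary 2 (Sample Exponent).** *Let $N\ge B_{\rm tot}$. Minimize $L_T-\sigma^2$ over all $m,T$ with $mT\le B_{\rm tot}$ and over all schedules, or over all feedback rules. The infimum is $B_{\rm tot}^{-\zeta_B+o(1)}$, where*

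$$\zeta_B=\begin{cases}\dfrac{a-1}{\max(a,b)}, & b\le\max(a,2),\\[3mm]\dfrac{2(a-1)(b-1)}{b^2+ab-2a}\ >\ \dfrac{a-1}{b}, & b>\max(a,2).\end{cases}$$

*Proof.* Result 1 is uniform in $m$ and $T$, and $K$ is nondecreasing in both. Hence $\zeta_B=\sup_\beta\zeta(\beta)/(1+\beta)$. By Table 1, this ratio decreases for $\beta\ge\beta_0$. On $[0,\beta_0]$ it is constant for easy tasks. For hard tasks it equals $(a-1)(1/b+\beta/2)/(1+\beta)$ there, which is strictly increasing if $b>2$ and nonincreasing otherwise. Evaluating at $\beta_0$ or at $0$ gives the formula. ∎

For the hard example $(a,b)=(3.5,5)$ of [1], the exponent rises from $1/2$ to $40/71$. It is attained at $m=T^{6/65}$.

## 4 Conclusions

We determined the optimal loss exponent of SGD in the power-law model for every polynomial scaling of a constant batch size and of the LR ceiling. At a fixed batch size, the stability constraint costs at most a constant factor. Past the critical batch size it costs a power of the horizon. Polynomial decay still attains the optimal exponent there, once each of its steps is replaced by a cycle.

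**Limitations and Future Directions.** Our bounds differ by a factor $\bar\eta^{\,\varepsilon}\ell^{a-1}$, so they do not identify logarithmic corrections, leading constants or the exact minimizer. The constants in Result 2 depend on $r$, and the loss can be very large inside a cycle. We ran no experiments and make no claim about practical horizons or nonlinear networks. The lower bound assumes Gaussian features and a constant batch size, and it does not cover LRs that depend on the current batch.

## A Derivation of the loss dynamics

Condition on the past and drop the index $t$. Write $\boldsymbol\psi_\mu=\Lambda^{1/2}\mathbf z_\mu$. The residuals are $\rho_\mu=\mathbf u\cdot\mathbf z_\mu+\sigma\epsilon_\mu$, with independent standard Gaussians $\mathbf z_\mu$ and $\epsilon_\mu$. They are therefore independent $\mathcal N(0,\hat L)$ variables, and

$$q=\frac1{m\hat L}\sum_\mu\rho_\mu^2\sim\frac{\chi_m^2}{m}.$$

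Given the residuals, the $\mathbf z_\mu$ are independent with laws $\mathcal N(\rho_\mu\mathbf u/\hat L,\ I-\mathbf u\mathbf u^\top/\hat L)$. The update is $\mathbf u'=\mathbf u-\frac\eta m\Lambda\sum_\mu\rho_\mu\mathbf z_\mu$, which gives (1). Using $\mathbb Eq=1$ and $\mathbb Eq^2=1+2/m$ gives (2). ∎

We will also use two bounds that hold for every $m$:

$$\mathbb Eq^2\le3,\qquad \mathbb E\min(1,q)\ge\mathbb E(q-q^2/4)\ge\tfrac14 .\tag{4}$$

## B Analysis of the optimal schedule

In this appendix constants may also depend on $r$. Put $\kappa=1/(4b)$ and

$$\phi(x)=(1+x)^{-2},\qquad \omega(x)=(1+x)^\kappa\phi(x),\qquad \nu(x)=x^2\omega(x).$$

Then $\omega\le1$, $\omega(x)\le R^2\omega(Rx)$ and $\nu(x)\le\nu(Rx)$. Since $2\kappa b<1<b$, comparison with an integral gives

$$\sum_{k\ge1}\min\{z\lambda_k,(z\lambda_k)^{2\kappa}\}\le Cz^{1/b}\qquad\text{for all }z>0.\tag{5}$$

### B.1 The polynomial of a cycle

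**Lemma 1.** *Let $Q(x)=\prod_{i=1}^{r-1}(1-\gamma_ix)$. For $x\ge0$ we have $0\le Q(x)(1+x)^{-r}\le(1+Rx)^{-1}$.*

*Proof.* The case $x=0$ is trivial, so write $x=\tan^2\theta$ with $0<\theta<\pi/2$. The multiplication formula for the sine gives

$$\frac{\sin r\theta}{r\sin\theta}=\prod_{i=1}^{r-1}\Big(\cos\theta+\sin\theta\,\cot\frac{i\pi}r\Big).$$

Multiplying by the same identity at $-\theta$ yields $Q(x)(1+x)^{-r}=\sin^2(r\theta)/(r^2x)$.

Next, $\sin^{-2}y\ge y^{-2}+\frac13$ for all $y>0$. For $y<\pi$ this follows from the Laurent series, whose coefficients are positive. For $y\ge\pi$ the right side is below $1$. Hence $r^2/\sin^2(r\theta)\ge\theta^{-2}+R\ge x^{-1}+R$, which is the claim. ∎

### B.2 Noise within a cycle

Add a coordinate $e_{t,0}=\sigma^2$ with $\lambda_0=0$, so that $L_t=\sum_{l=0}^Ne_{t,l}$. Since $e_{t,k}\le L_t$, equation (2) gives $\mathbf e_{t+1}\le\mathbf A(\eta_t)\mathbf e_t$ entrywise, where

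$$\mathbf A(\eta)_{kl}=(1-\eta\lambda_k)^2\delta_{kl}+\frac{2\eta^2\lambda_k^2}{m}.\tag{6}$$

Let $\mathbf W(h)$ be the product of these nonnegative matrices along the cycle $W(h)$, with later steps on the left.

**Lemma 2.** *There are constants $B$ and $c$ such that, for $0<h\le cm^b$,*

$$\mathbf W(h)_{kl}\le\phi(h\lambda_k)\,\delta_{kl}+\frac Bm\,\nu(h\lambda_k)\,\omega(h\lambda_l).\tag{7}$$

*Proof.* We use induction along (3), with entry-dependent numbers $B_{kl}(h)\le B$ in place of $B$. For $h\le1$ we can take $B_{kl}(h)=32$, because $(1-x)^2\le\phi(x)$ and $\omega(x)\ge\frac14$ on $[0,1]$.

Suppose the bound holds at $h$, where $Rh>1$, and write $x_k=h\lambda_k$. The list (3) has $2r+1$ *letters*, each a copy of $W(h)$ or a single step. By (6) and (7), the matrix of each letter is at most a diagonal part plus a noise part. We expand the product by choosing one part from each letter.

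*Terms with no noise part.* The only such term is diagonal. By Lemma 1 its entries satisfy $Q(x_k)^2\phi(x_k)^{r+2}\le\phi(Rx_k)$.

*A bound on every other term.* The parts of the letters are bounded as follows:

- A copy has diagonal part $\phi(x_k)$ and noise part at most $(B/m)\,x_k^2\,\omega(x_k)\,\omega(x_l)$.
- A single step has diagonal part at most $C/\phi(x_k)$ and noise part at most $(C/m)\,x_k^2$.

Consider two consecutive letters from which the noise part is chosen. Let $p$ be the number of copies between them, counting the two letters themselves. Let $p'$ be the number of single steps strictly between them. Every single step in (3) has a copy on each side, so $p\ge p'+1$. By (5), the sum over the intermediate mode $j$ is at most

$$C\sum_jx_j^2(1+x_j)^{2\kappa}\phi(x_j)^{p-p'}\le Ch^{1/b}.$$

The list begins and ends with a copy, so the same count applies at its two ends. The factors depending on the input mode $l$ are at most $C\omega(x_l)$. Those depending on the output mode $k$ are at most $C\nu(x_k)$.

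We now measure entries in units of $\nu(Rx_k)\,\omega(Rx_l)/m$. A term with $s\ge2$ noise parts is at most $CB^s(Ch^{1/b}/m)^{s-1}$. Once $B$ is fixed, we can choose $c$ so that all such terms sum to at most $1$. The terms whose only noise part comes from a single step sum to at most a constant $C_1$, which does not depend on $B$.

*Terms whose only noise part comes from a copy.* Let $P_i(x)$ and $S_i(x)$ be the products of the diagonal parts before and after the $i$-th copy. In the same units, these terms sum to $g(x_k,x_l)B_{kl}(h)$, where

$$g(x,y)=\frac{\nu(x)\,\omega(y)}{\nu(Rx)\,\omega(Ry)}\sum_{i=1}^{r+2}S_i(x)P_i(y).$$

We may therefore take

$$B_{kl}(Rh)=g(h\lambda_k,h\lambda_l)\,B_{kl}(h)+C_1+1 .\tag{8}$$

*The recursion (8) stays bounded.* We have $P_i(0)=S_i(0)=1$ and $P_1=S_{r+2}=1$. Because (3) has two copies at each end, all the other $P_i$ and $S_i$ tend to zero at infinity. So $g$ extends continuously to the compact square $[0,\infty]^2$, with corner values

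$$g(0,0)=\frac{r+2}{R^2},\qquad g(0,\infty)=g(\infty,0)=R^{-\kappa},\qquad g(\infty,\infty)=0 .$$

All four values are below $1$. Hence there are $\rho\in(0,1)$ and $D>1$ such that $g(x,y)\le\rho$ unless $x$ or $y$ lies in $[1/D,D]$. Along any sequence $(R^ix,R^iy)$, this exception occurs at most $2+4\log_RD$ times. Since $g$ is bounded,

$$\prod_{i=0}^{j-1}g(R^ix,R^iy)\le C_2\,\rho^j\qquad\text{for all }x,y\ge0\text{ and }j\ge0 .$$

Iterating (8) gives $B_{kl}(h)\le B:=C_2\big(32+(C_1+1)/(1-\rho)\big)$. This $B$ depends only on $r$ and $b$. Choosing $c$ as above closes the induction. ∎

### B.3 Proof of Result 2

*Length and step sizes.* By (3), $|W(Rh)|+1\le(r+2)(|W(h)|+1)$. Hence $|W(h)|\le C(1+h^\vartheta)$. Since $\gamma_i\le r^2/\pi^2\le R$, all steps of $W(h)$ lie in $[0,h]$.

*The loss between cycles is bounded.* By Lemma 2 and $\omega\le1$, the cycle $W(h_i)$ acts as

$$e_k'\le\phi(h_i\lambda_k)\,e_k+\frac Bm\,\nu(h_i\lambda_k)\,L,\tag{9}$$

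where $L$ is the loss at its start. Let $\bar L$ be the largest loss at the start or end of any of the $n$ cycles.

Write $\nu(x)=(1-\phi(x))F(x)$, where $F(x)=x(1+x)^\kappa/(2+x)$ is increasing. Induction on (9) shows that between cycles

$$e_k\le e_{0,k}+\frac{B\bar L}{m}F(h\lambda_k).$$

Summing over $k$ with (5) gives $\bar L\le L_0+Ch^{1/b}\bar L/m$. If $c_r$ is small enough, then $\bar L\le2L_0\le C$.

Unrolling (9), the final loss satisfies

$$L-\sigma^2\le\sum_{k\ge1}k^{-a}\prod_{j=1}^n\phi(h_j\lambda_k)+\frac Cm\sum_{i=1}^n\sum_{k\ge1}\nu(h_i\lambda_k)\prod_{j<i}\phi(h_j\lambda_k).$$

*Bias.* Let $n_0=\lceil a\rceil$. At least $n/2$ of the $h_j$ are at least $ch$. By Bernoulli's inequality, the first product is at most

$$(1+ch\lambda_k)^{-n}\le(1+cnh\lambda_k/n_0)^{-n_0}.$$

Since $bn_0>a-1$, splitting the sum at $k=(nh)^{1/b}$ bounds the first term by $C(nh)^{-(a-1)/b}$.

*Variance.* For $i\ge2$ we have $\sum_{j<i}h_j\ge c\,ih_i$, so $\prod_{j<i}\phi(h_j\lambda_k)\le\phi(c\,ih_i\lambda_k)$. Using $\nu(x)\le x^2$ and (5), the inner sum over $k$ is at most

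$$Ci^{-2}(ih_i)^{1/b}=C(nh)^{1/b}/n^2 .$$

For $i=1$ the same bound follows directly from (5). Summing over $i$ completes the proof. ∎

### B.4 Proof of Result 1(i)

Since $K\le T^{2/b}$, bounded values of $T$ are covered by the zero schedule. Assume $T$ is large and put $v=K^b/T$.

If $v\le1$, take $n=T$ and $h=\min(c_r,1)\,v$. Every cycle is then a single step. Result 2 gives $L_T-\sigma^2\le C(K^{1-a}+K/(mT))$. This is at most $CK^{1-a}$, because $K^a\le mT$.

If $v>1$, then $v\le\sqrt{\bar\eta}\le T$. For a small constant $\delta\in(0,1)$, take

$$h=(\delta v)^{1/\vartheta}\le\delta\bar\eta,\qquad n=\Big\lfloor\frac{T}{C_r(1+\delta v)}\Big\rfloor .$$

For $\delta$ small and $T$ large, we have $h\le c_rm^b$, $n\ge n_0$ and $n\asymp T/v$. The schedule of Result 2 has at most $T$ steps, and we pad it with zeros. Since $nh\asymp K^bv^{-(2-1/\vartheta)}$,

$$L_T-\sigma^2\le CK^{1-a}\,v^{(2-1/\vartheta)(a-1)/b}+C\,\frac{K^{1+b}}{mT^2}.$$

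The second term is at most $CK^{1-a}$, because $K^{a+b}\le mT^2$. Choosing $r$ large in terms of $\varepsilon$ makes the power of $v$ at most $\bar\eta^{\,\varepsilon}$. ∎

## C Lower bound for all feedback rules

Fix a feedback rule and an integer $J$ with $10\cdot4^b\le J\le N/16$. Throughout this appendix we assume

$$L_T-\sigma^2\le\varepsilon_0J^{1-a},\tag{10}$$

where $\varepsilon_0\le2^{-a-2}$ is a small constant fixed in Lemma 6. We will show that $J\le C\ell K$.

By (1), $\mathbb E[\|\mathbf u_{t+1}\|^2\mid\text{past}]\ge\|\mathbf u_t\|^2/(m+1)+\eta_t^2\sigma^2/m$. So (10) implies that all $\mathbb E\|\mathbf u_t\|^2$ and $\mathbb E\eta_t^2$ are finite, which justifies the expectations below.

The central quantity is the truncated integrated LR

$$\chi(h)=\mathbb E\sum_{t<T}\min(\eta_t^+,h),\qquad \eta^+=\max(\eta,0).$$

It is nondecreasing and concave in $h$, and $\chi(h)\le Th$.

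### C.1 One step on a block of modes

The first lemma is a form of the classical superharmonicity of $-\log\|x\|$ and $\|x\|^{-2}$ in high dimension.

**Lemma 3.** *Let $X\sim\mathcal N(\mu,\Sigma)$ and $0\le v\le\operatorname{tr}\Sigma-4\|\Sigma\|$. Let $\Phi(y)=-\log y$, or $\Phi(y)=\delta/(\delta+y)$ with $\delta>0$. Then $\mathbb E\,\Phi(\|X\|^2)\le\Phi(\|\mu\|^2+v)$.*

*Proof.* In the first case, work with $-\log(\delta+y)$ and let $\delta\downarrow0$ at the end. Both functions satisfy $\Phi'<0$ and $0\le y\Phi''(y)\le-2\Phi'(y)$.

For $s\in[0,1]$ put $X_s=\mu+\sqrt s\,(X-\mu)$ and $Y_s=\|X_s\|^2+(1-s)v$. Gaussian integration by parts gives

$$\frac{d}{ds}\mathbb E\,\Phi(Y_s)=\mathbb E\big[(\operatorname{tr}\Sigma-v)\,\Phi'(Y_s)+2\Phi''(Y_s)\,X_s^\top\Sigma X_s\big].$$

Since $X_s^\top\Sigma X_s\le\|\Sigma\|Y_s$, this derivative is nonpositive. Compare $s=1$ with $s=0$. ∎

For a set $I$ of modes, define

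$$E_I=\sum_{k\in I}u_k^2,\qquad s_I=\sum_{k\in I}\lambda_k^2-5\max_{k\in I}\lambda_k^2 .$$

The covariance in (1), restricted to $I$, satisfies $\operatorname{tr}\Sigma-4\|\Sigma\|\ge q\eta^2s_I\hat L/m$. If $s_I\ge0$, Lemma 3 gives

$$\mathbb E\big[\Phi(E_I')\mid\text{past},q\big]\le\Phi\Big(E_I\min_{k\in I}(1-q\eta\lambda_k)^2+\frac{q\eta^2s_I\hat L}{m}\Big),\tag{11}$$

where the prime denotes the next step.

If $\eta<0$, the right side is at most $\Phi(E_I)$. So (11) remains true with $\eta^+$ in place of $\eta$. From here on we use the dynamics only through (11), and we write $\eta$ for $\eta^+$.

For the block $I=(d,2d]$ with $d\ge10\cdot4^b$, we have $s_I\ge c_bd^{1-2b}$, where $c_b=4^{-b}/2$. With $x=\eta d^{-b}$, the argument of $\Phi$ in (11) is at least

$$(1-qx)_+^2\,E_I+\frac{c_bd}{m}\,qx^2\hat L .\tag{12}$$

Initially $2^{-a}d^{1-a}\le E_I(0)\le d^{1-a}$. By (10), $\mathbb EE_I(T)\le E_I(0)/4$ whenever $d\le J$.

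### C.2 The limit set by label noise

**Lemma 4.** $\chi\big(\min\{J^b,mJ^{b-a}\}\big)\ge cJ^b$.

*Proof.* Take $I=(J,2J]$ and $\Phi(y)=E_0/(E_0+y)$, where $E_0=E_I(0)$. The mean of $\Phi(E_I)$ starts at $\frac12$. By Jensen's inequality it ends at $\frac45$ or more.

Write $E=E_I$ and $v=c_bJ\sigma^2/m$. Since $\hat L\ge\sigma^2$, expression (12) is at least

$$Y=(1-qx)_+^2E+qx^2v .$$

We have $Y\ge(1-2qx)E$. Minimizing over $x$ also gives $1/Y\le1/E+q/v$. Whenever $Y<E$, it follows that

$$\Phi(Y)-\Phi(E)=\frac{E_0(E-Y)}{(E_0+Y)(E_0+E)}\le\min\Big\{2qx,\ \frac{qE_0}{v},\ 1\Big\}.$$

The bound is trivial if $Y\ge E$. Now $E_0/v\le CmJ^{-a}$. Averaging over $q$ and summing over $t$ gives

$$\frac3{10}\le\mathbb E\sum_t\min\{2\eta_tJ^{-b},\ CmJ^{-a},\ 1\},$$

which proves the claim. ∎

### C.3 The ceiling set by the batch size

**Lemma 5.** $\chi(m^b)\ge cJ^b$.

*Proof.* Let $d_0=\lceil64/c_b\rceil m$. If $J\le d_0$, the claim follows from Lemma 4 and the concavity of $\chi$.

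Otherwise, fix an integer $d\in[d_0,J]$ and put $A=A_d=c_bd/m\ge64$. We use (11) and (12) with $\Phi=-\log$ and $\hat L\ge E_I$. Given the past and $q$, the mean increase of $\log E_I$ is at least $\log M$, where

$$M=(1-qx)_+^2+Aqx^2 .$$

We bound the average over $q$ in two ways.

- If $x\ge A^{-1/2}$, then $M\ge1+qx(Ax-2)\ge1+\frac34q$. By (4), $\mathbb E_q\log M\ge c$.
- For every $x$, we have $\log M\ge-(4q+2q^2)x$. Indeed, if $qx\le\frac12$ then $\log M\ge-4qx$. If $qx>\frac12$ then $M\ge1/q$, so $\log M\ge-q\ge-2q^2x$. By (4), $\mathbb E_q\log M\ge-10x$.

Let $h_d=d^bA_d^{-1/2}$, and let $n_d$ be the expected number of steps with $\eta_t\ge h_d$. Summing over $t$ and using Jensen's inequality gives

$$c\,n_d-10\,d^{-b}\chi(h_d)\le\mathbb E\log\frac{E_I(T)}{E_I(0)}\le-\log4 .$$

This has two consequences. First, $\chi(h_d)\ge d^b/10$. Second,

$$\chi(h_{2d})\le\chi(h_d)+h_{2d}\,n_d\le\big(1+CA_d^{-1/2}\big)\chi(h_d).$$

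Along $d=d_0,2d_0,4d_0,\dots$, the numbers $A_d^{-1/2}$ have a bounded sum. For the largest such $d\le J$ we obtain

$$\frac{(J/2)^b}{10}\le\chi(h_d)\le C\chi(h_{d_0})\le C\chi(m^b).$$

The last step uses $h_{d_0}\le Cm^b$ and concavity. ∎

### C.4 The cost of long steps

**Lemma 6.** *If $\varepsilon_0$ is small enough, then $\chi(h)\le CT\sqrt{h\,\ell^b}$ for all $0<h\le J^b$.*

*Proof.* Let $k_0=12\lceil D\ell\rceil$, where $D$ is a large constant. For $h\le k_0^b$ the claim follows from $\chi(h)\le Th$. So assume $J\ge k_0$, and define

$$G(y)=y^{b/2}\,\mathbb E\sum_t\log(1+q_t\eta_ty^{-b}),\qquad G^*=\max\{G(d):d=2^jk_0\le J,\ j\ge0\}.$$

For $z\ge0$ we have $\min(1,q)\log(1+z)\le\log(1+qz)\le(1+q)\log(1+z)$. With (4), this gives

$$\tfrac14\log(1+z)\le\mathbb E_q\log(1+qz)\le\mathbb E_q\big[(1+q)\log(1+qz)\big]\le6\log(1+z).\tag{13}$$

We will show that $G^*\le CTk_0^{b/2}$. Fix $d=2^jk_0\le J$.

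*Step 1: groups of modes.* Split $(k_0,16d]$ into the intervals $I_i=(12i,12i+12]$. For $D$ large, the values $\lambda_k^2$ within each group differ by at most a factor of two. Hence $s_{I_i}\ge\max_{k\in I_i}\lambda_k^2$.

Put $\tilde\eta=q\eta$ and $\tilde m=\max(1,mq)$, and define

$$f(x)=\tfrac12\log\big[(1-\tilde\eta x^{-b})^2+\tilde\eta^2x^{-2b}/\tilde m\big]\ \ge\ \log|1-\tilde\eta x^{-b}| .$$

By (11) and $\hat L\ge E_{I_i}$, the conditional mean increase of $\frac12\log E_{I_i}$ in one step is at least $\inf_{I_i}f$.

*Step 2: weights.* Let $V$ be a standard Cauchy variable. The density of $d\,|V|^{2/b}$ is

$$p(x)=\frac{b}{\pi x}\,\frac{(x/d)^{b/2}}{1+(x/d)^b}.$$

The Poisson formula for the half-plane gives $\mathbb E\log|V-y|=\frac12\log(1+y^2)$ for real $y$. Factoring $1-z/V^2$, we obtain

$$\int_0^\infty\log|1-\tilde\eta x^{-b}|\,p(x)\,dx=\log(1+\tilde\eta d^{-b}).$$

We remove the two ends of this integral.

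- The region $x>16d$ has mass at most $\frac1{2\pi}$. There the logarithm is at most $\log(1+\tilde\eta d^{-b})$.
- For $x\le k_0$ we use $p(x)\le\frac b{\pi x}(x/d)^{b/2}$. There the logarithm is at most $\log(1+\tilde\eta k_0^{-b})+b\log(k_0/x)$.

This leaves

$$\int_{k_0}^{16d}fp\ \ge\ \Big(1-\frac1{2\pi}\Big)\log(1+\tilde\eta d^{-b})-\frac2\pi\Big(\frac{k_0}{d}\Big)^{b/2}\big[\log(1+\tilde\eta k_0^{-b})+2\big].\tag{14}$$

Give group $i$ the weight $\mu_i=\int_{I_i}p$. The total weight $\mu=\sum_i\mu_i$ is at least $1-\frac5{2\pi}>\frac15$.

*Step 3: discretization.* We bound the total variation of $f$ on an interval $[y,2y]$. Let $z_0=\tilde\eta y^{-b}$. On this interval $z=\tilde\eta x^{-b}$ ranges over $[2^{-b}z_0,z_0]$.

If $z_0\le\frac12$, differentiation bounds the variation by $Cz_0$. If $z_0>\frac12$, the convex quadratic $(1-z)^2+z^2/\tilde m$ lies between $cz_0^2/\tilde m$ and $Cz_0^2$ on this range. The variation is then at most $C(1+\log\tilde m)$. In both cases it is at most $C\ell(1+q)\log(1+z_0)$.

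Each group inside $[y,2y]$ has weight $\mu_i\le Cy^{-1}(y/d)^{b/2}$. Therefore

$$\sum_i\mu_i\inf_{I_i}f\ \ge\ \int_{k_0}^{16d}fp\;-\;C\ell(1+q)\sum_{y}\frac1y\Big(\frac yd\Big)^{b/2}\log(1+\tilde\eta y^{-b}),\tag{15}$$

where $y$ runs over $k_0,2k_0,4k_0,\dots,8d$.

*Step 4: the weighted logarithm does not increase over the run.* We have $\mu_i\le C/i$, $E_{I_i}(0)\ge ci^{-a}$ and $i\le2d$. So $E_{I_i}(0)\ge c\mu_id^{1-a}$. Jensen's inequality and (10) give

$$\sum_i\mu_i\,\mathbb E\log\frac{E_{I_i}(T)}{E_{I_i}(0)}\le\mu\log\frac{L_T-\sigma^2}{c\,\mu\,d^{1-a}}\le0,$$

provided $\varepsilon_0\le c/5$. This fixes $\varepsilon_0$.

*Step 5: conclusion.* Sum (15) over $t$ and take expectations. By Steps 1 and 4 the left side is nonpositive. Using (13) and (14), and multiplying by $d^{b/2}$, we get

$$\Big(1-\frac1{2\pi}\Big)G(d)\le\frac2\pi G(k_0)+\frac4\pi Tk_0^{b/2}+C\ell\sum_y\frac{G(y)}{y}.$$

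Here $C$ does not depend on $D$. Since $y^{-b/2}G(y)$ is nonincreasing, every $G(y)$ in the sum is at most $8^{b/2}G^*$. Also $\ell\sum_y1/y\le2\ell/k_0\le1/D$. Maximizing over $d$ yields

$$\Big(\frac15-\frac CD\Big)G^*\le\frac4\pi Tk_0^{b/2}.$$

For $D$ large this gives $G^*\le CT\ell^{b/2}$.

Finally, given $h\in[k_0^b,J^b]$, choose $d=2^jk_0$ with $d^b\le h<(2d)^b$. Then $\min(\eta,h)\le Cd^b\log(1+\eta d^{-b})$. By (13), $\chi(h)\le Cd^{b/2}G(d)\le CT\sqrt{h\,\ell^b}$. ∎

### C.5 Proof of Result 1(ii)

Let

$$h_*=\min\{J^b,\ mJ^{b-a},\ m^b,\ \eta_{\max}\}.$$

The function $\chi$ is nondecreasing, and it is constant above $\eta_{\max}$. Lemmas 4, 5 and 6 therefore give

$$cJ^b\le\chi(h_*)\le\min\Big\{Th_*,\ CT\sqrt{h_*\ell^b}\Big\}.$$

Inserting the upper bounds on $h_*$ yields

$$J^a\le CmT,\qquad J^{a+b}\le CmT^2\ell^b,\qquad J^b\le CT^2\ell^b,\qquad J^{2b}\le CT^2\ell^b\min\{m^b,\eta_{\max}\}.$$

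Together these imply $J\le C_0\ell K$ for a constant $C_0$, which we may take to be at least $10\cdot4^b$.

Now choose $J=\lfloor C_0\ell K\rfloor+1$. This choice is admissible when $N\ge32C_0\ell K$, and it violates the bound just proved. So (10) fails for it, and

$$L_T-\sigma^2>\varepsilon_0J^{1-a}\ge c\,(\ell K)^{-(a-1)}.\qquad∎$$
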